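# The order of the number of function evaluations in randomized discrete local minimization with two and three variables

Claude

*Autonomous unpublished manuscript*

**Abstract** Discrete global descent methods repeatedly search for a point that is no worse than its axial neighbors. We determine, up to constant factors, how many function evaluations the best randomized algorithm needs for this task in the worst case. The number is $\Theta(N/(\log N)^{1/4})$ on the $N\times N$ grid and $\Theta(N^{3/2})$ on the $N\times N\times N$ grid. These were the two fixed dimensions in which the order was unknown. In the plane, the result improves on both deterministic bisection and random sampling followed by descent. The algorithm works on every finite subset of $\mathbb Z^2$. It extrapolates its last move at a randomly chosen scale, and its analysis uses Jones's traveling salesman theorem. The lower bounds hold even for integer-valued functions with a unique discrete local minimizer.

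**Keywords** Discrete local minimizer · Nonlinear integer programming · Query complexity · Randomized algorithm · Analyst's traveling salesman theorem

## 1 Introduction

The subject of this paper is the local version of the nonlinear integer programming problem,

$$(P)\qquad \text{find } x\in\mathbb X \text{ such that } f(x)\le f(y)\ \text{ for all } y\in\mathbb X \text{ with } \|y-x\|=1,$$

under two assumptions.

**Assumption 1** The set $\mathbb X\subset\mathbb Z^n$ is finite, nonempty and known.

**Assumption 2** The function $f:\mathbb X\to\mathbb R$ is accessible only through evaluations at points of $\mathbb X$. Only these evaluations are counted.

A solution of $(P)$ is a *discrete local minimizer*. Let $\mathcal R(\mathbb X)$ be the least $q$ such that some randomized algorithm makes at most $q$ evaluations and, for every $f$, solves $(P)$ with probability at least $2/3$. Write $\mathbb X_N^n=\{0,\dots,N-1\}^n$.

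The discrete global descent method of Ng, Li and Zhang [14] solves $(P)$ by steepest descent each time its auxiliary function leads it to a lower point. Its efficiency is reported in function evaluations, and three of its test problems have two variables on a very fine grid. It is therefore natural to ask how cheap this basic step can be made, particularly in the plane.

For deterministic algorithms and fixed $n\ge2$, the answer on $\mathbb X_N^n$ is $\Theta(N^{n-1})$, attained by bisection [4, 13]. Aldous [2] introduced random sampling followed by descent, which gives $\mathcal R(\mathbb X_N^n)=O(N^{n/2})$. Following Aaronson [1], S. Zhang [16] proved that this is the right order for every fixed $n\ge4$; see [7] for a recent account. For $n=1$ the order is $\log N$; see [6].

The dimensions two and three remained open. Zhang's lower bounds are $\Omega(N^{2/3})$ for $n=2$ and $\Omega(N^{3/2}/\sqrt{\log N})$ for $n=3$. Sun and Yao [15] raised the planar bound to $\Omega(N^{1-\delta})$ for every $\delta>0$. Bubeck and Mikulincer [8], in their work on stationary points, used the unpredictable walks of [5] to reduce the planar loss to a logarithmic factor. To our knowledge, no upper bound better than $O(N)$ was known in the plane.

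We settle both cases. In the plane, it turns out that the upper bound also had to be improved.

**Theorem 1** *As $N\to\infty$,*

$$\mathcal R(\mathbb X_N^2)=\Theta\!\left(\frac{N}{(\log N)^{1/4}}\right),\qquad \mathcal R(\mathbb X_N^3)=\Theta\big(N^{3/2}\big).$$

*The lower bounds hold even if $f$ is integer-valued and has exactly one discrete local minimizer.*

For functions with one discrete local minimizer, local and global minimization coincide. The lower bounds thus apply to every global method that relies on function values, whatever auxiliary function it uses. The planar upper bound needs no connectedness or Lipschitz assumption.

**Theorem 2** *Let $\mathbb X\subset\mathbb Z^2$ have $M\ge2$ points.*

(a) *A randomized algorithm always solves $(P)$ and makes $O(\sqrt M/(\log M)^{1/4})$ evaluations in expectation.*

(b) *Suppose we are given $x_0\in\mathbb X$ and an integer $m\ge2$ such that at most $m$ points $y\in\mathbb X$ satisfy $f(y)\le f(x_0)$. Then a randomized algorithm always finds a discrete local minimizer with value at most $f(x_0)$, and makes $O(m/\sqrt{\log m})$ evaluations in expectation. On sufficiently large square grids, $\Omega(m/\sqrt{\log m})$ evaluations are necessary for success probability $2/3$.*

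*The constants are absolute.*

The reason for the saving is geometric. A curve of length $m$ cannot bend much at all of its roughly $\log m$ scales. By a theorem of Jones [12], the squares of its relative widths have a bounded average sum over the scales, so at a typical scale the relative width is $O(1/\sqrt{\log m})$. At that scale a descending path can be found again, far ahead, by evaluating $f$ in a narrow window. Extrapolating the last move is the pattern step of Hooke and Jeeves [11]. The new ingredients are the random scale and a doubling rule that controls repeated visits to the same place.

The lower bounds hide a path in the function, as in [1, 2], and use one coordinate as a clock, as in [16]. The planar path bends equally at all scales. It is related to the walks of [5, 10] and to the standard examples for the exponent in Jones's theorem. To avoid losing a logarithm, we control the information carried by unsuccessful evaluations with the conditioning argument of the local lemma [9].

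Section 2 collects definitions and tools. Section 3 shows that level sets are flat at most scales. Section 4 gives the algorithm and proves the upper bounds. Section 5 proves the lower bounds, and Sect. 6 concludes.

## 2 Preliminaries

Logarithms are to base 2, and $\|\cdot\|$ is the Euclidean norm.

### 2.1 Sets

**Definition 1** Two integer points are *neighbors* if their distance is 1. Paths and connected components of sets of integer points refer to this relation.

**Definition 2** Let $r$ be a power of 2. A *cell of side $r$* is a set $Q=ra+\{0,\dots,r-1\}^2$ with $a\in\mathbb Z^2$. Let $Q^+$ and $Q^*$ be the sets of integer points within $\ell_\infty$-distance $r$ and $2r$ of $Q$, respectively. The *ring* $R(Q)$ consists of the integer points at $\ell_\infty$-distance exactly $r$ from $Q$.

Thus $|Q^+|=9r^2$ and $|R(Q)|<12r$. A path that starts in $Q$ and leaves $Q^+$ meets $R(Q)$. Moreover,

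$$r\le\|p-x\|_\infty<2r\qquad(x\in Q,\ p\in R(Q)).\tag{1}$$

### 2.2 Discrete optimization

**Definition 3** Write $x\prec y$ if $f(x)<f(y)$, or if $f(x)=f(y)$ and $x$ is lexicographically smaller than $y$. The word *least* refers to this total order on $\mathbb X$. The *rank* of $x$ is $|\{y\in\mathbb X:y\preceq x\}|$. A *sink* is a point of $\mathbb X$ that no neighbor in $\mathbb X$ precedes.

Every sink solves $(P)$.

**Algorithm 1** *(Unit descent)*

0. Start from a given $x\in\mathbb X$.
1. Evaluate $f$ at the neighbors of $x$ in $\mathbb X$. If $x$ is a sink, stop.
2. Move to the least neighbor and go to Step 1.

From a point of rank $m$, Algorithm 1 makes fewer than $m$ moves.

### 2.3 Preliminary results

A dyadic square is a square $D=2^j(a+[0,1]^2)$ with $j\in\mathbb Z$ and $a\in\mathbb Z^2$. Its side is denoted by $l(D)$, and $3D$ is the concentric square of side $3l(D)$. For $\Gamma\subset\mathbb R^2$, let $\omega_\Gamma(D)$ be the least width of a straight strip containing $\Gamma\cap3D$, with the value 0 if this set is empty.

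**Theorem 3** (Jones [12]) *There is an absolute constant $C_0$ such that every compact connected set $\Gamma\subset\mathbb R^2$ satisfies*

$$\sum_{D\ \mathrm{dyadic}}\frac{\omega_\Gamma(D)^2}{l(D)}\le C_0\,\mathrm{length}(\Gamma),$$

*where length means one-dimensional Hausdorff measure.*

**Lemma 4**

(a) *A connected set of $t\ge r$ points of $\mathbb Z^2$ meets at most $12t/r$ cells of side $r$.*

(b) *If a line passes through a point of a cell $Q$, then for every $\delta\ge0$ at most $40\delta+4$ points of $R(Q)$ lie within distance $\delta$ of it.*

(c) *Let $x^-,x,p$ lie in a strip of width $\omega$, with $r\le\|x-x^-\|\le3r$ and $\|p-x\|\le3r$. Then $p$ is within distance $6\omega$ of the line through $x^-$ and $x$.*

*Proof* (a) A walk around a spanning tree visits the whole set in fewer than $2t$ steps. Cut it into at most $3t/r$ pieces of at most $r$ steps. Each piece meets at most four cells.

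(b) Let $r$ be the side of $Q$. If $\delta>r/2$, use $|R(Q)|<12r$. Otherwise, let the line pass through $x\in Q$ and have unit normal $(\nu_1,\nu_2)$. The points on a horizontal side of the ring are $x+(u,d)$, where $d$ is fixed, $|d|\ge r$ and $|u|<2r$. Their distance from the line is $|\nu_1u+\nu_2d|$. If $|\nu_1|<1/5$, this exceeds $0.97r-0.4r>\delta$. If $|\nu_1|\ge1/5$, it is at most $\delta$ for at most $10\delta+1$ integers $u$. The vertical sides are treated in the same way.

(c) The least width of a triangle is its shortest altitude, and here every side has length at most $6r$. So twice the area of the triangle is at most $6r\omega$. Divide by $\|x-x^-\|\ge r$. □

The next lemma is a special case of the argument of Erdős and Lovász [9].

**Lemma 5** *Let $\mathcal C_0,\dots,\mathcal C_J$ be subsets of a family of independent random variables, with $\mathcal C_i\cap\mathcal C_{i'}=\emptyset$ whenever $|i-i'|\ge3$. Let $E_i$ be an event determined by $\mathcal C_i$, with $\Pr(E_i)\le1/20$. Then the event $F$ that no $E_i$ occurs has positive probability, and $\Pr(A\mid F)\le2\Pr(A)$ for every event $A$ determined by a single $\mathcal C_i$.*

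*Proof* For a set $I$ of indices, let $F_I$ be the event that no $E_i$ with $i\in I$ occurs. We prove both assertions for $F_I$ by induction on $|I|$. They are trivial for $I=\emptyset$. Positivity follows from $\Pr(E_i\mid F_{I\setminus\{i\}})\le1/10$.

Let $A$ be determined by $\mathcal C_{i_0}$. Put $I_1=\{i\in I:|i-i_0|\le2\}$ and $I_2=I\setminus I_1$. Then $A$ is independent of $F_{I_2}$, which settles the case $I_1=\emptyset$. Otherwise the induction hypothesis gives $\Pr(F_{I_1}\mid F_{I_2})\ge1-5/10$. Hence

$$\Pr(A\mid F_I)\le\frac{\Pr(A\mid F_{I_2})}{\Pr(F_{I_1}\mid F_{I_2})}\le2\Pr(A).\qquad\square$$

## 3 The flatness of level sets and its consequences

In this section $\mathbb X\subset\mathbb Z^2$, and $x_0\in\mathbb X$ has rank at most $m$, where $m\ge2$. Put

$$J=\max\{1,\lfloor\tfrac14\log m\rfloor\},\qquad s=9\cdot4^J,\qquad S=\{y\in\mathbb X:y\preceq x_0\}.\tag{2}$$

Let $S'$ be the union of the components of $S$ that have more than $s$ points. For a cell $Q$, let $\omega(Q)$ be the least width of a strip containing $S'\cap Q^*$. For $1\le j\le J$, let $\mathcal Q_j$ be the set of cells of side $2^j$ that meet $S'$, and define

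$$W_j=\sum_{Q\in\mathcal Q_j}(\omega(Q)+1).$$

None of these objects depends on the choices of an algorithm.

### 3.1 Most scales have small total width

**Lemma 6** *Let $C_1=14\sqrt{C_0}+12$. At least half of the indices $j\in\{1,\dots,J\}$ satisfy*

$$W_j\le\frac{2C_1m}{\sqrt J}.\tag{3}$$

*Proof* Draw a spanning tree of each component of $S'$ with unit segments. These trees have total length at most $m$, and there are at most $m/s$ of them.

Call two components adjacent if their distance is at most $8\cdot2^J$. Choose a spanning forest of this adjacency graph, and draw a shortest connecting segment for each of its edges. Since $8\cdot 2^J\le s$, this adds length at most $m$. The trees of the forest give compact connected sets $\Gamma_1,\Gamma_2,\dots$ of total length at most $2m$.

Let $Q\in\mathcal Q_j$. The diameter of $Q^*$ is less than $8\cdot2^j$, so $S'\cap Q^*$ is contained in a single $\Gamma_i$. Let $D$ be the dyadic square of side $2^{j+1}$ that contains $Q$. Then $Q^*\subset3D$, and so $\omega(Q)\le\omega_{\Gamma_i}(D)$. Each pair $(i,D)$ arises from at most four cells. Theorem 3 therefore gives

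$$\sum_{j=1}^J\sum_{Q\in\mathcal Q_j}\frac{\omega(Q)^2}{2^j}\le16C_0m.$$

Every component of $S'$ has more than $2^j$ points, so Lemma 4(a) gives $|\mathcal Q_j|\le12m/2^j$. By the Cauchy–Schwarz inequality,

$$\sum_{j=1}^JW_j\le(16C_0m)^{1/2}(12mJ)^{1/2}+12m\le C_1m\sqrt J.$$

Markov's inequality now gives the assertion. □

### 3.2 A narrow window contains all relevant exits

**Definition 4** A point of $S$ is *shallow* if Algorithm 1, started there, reaches a sink within $s$ moves. Otherwise it is *deep*.

For a cell $Q$, put $u(Q)=240\,\omega(Q)+4$.

**Lemma 7** *Let $Q$ be a cell of side $r\le2^J$. Let $x\in Q$ and $x^-$ be deep points with $r\le\|x-x^-\|_\infty<2r$. Then the following hold.*

(a) *The point $x$ belongs to $S'$, and some $p\in S'\cap R(Q)$ satisfies $p\prec x$.*

(b) *List the points of $R(Q)$ by increasing distance from the line through $x^-$ and $x$, breaking ties arbitrarily. Then every point of $S'\cap R(Q)$ has position at most $u(Q)$ in the list.*

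*Proof* The descent path from a deep point is connected, lies in $S$ and has more than $s$ points. It therefore lies in $S'$. Since $|Q^+|\le s$, the path from $x$ leaves $Q^+$ and meets the ring. This proves (a).

For (b), let $p\in S'\cap R(Q)$. The points $x^-,x,p$ all lie in $S'\cap Q^*$. By (1) and Lemma 4(c), $p$ is within distance $6\omega(Q)$ of the line. By Lemma 4(b), at most $u(Q)$ points of the ring are that close. □

## 4 Solution algorithm and upper bounds

The following procedure is one trial. It either returns a sink or reports failure.

**Algorithm 2** *(Window descent at a random scale)*

0. (Initialization). The input is $x_0\in\mathbb X\subset\mathbb Z^2$ and an integer $m\ge2$.
   - (i) Define $J$ and $s$ by (2), and put $B=3840C_1m/\sqrt J+288\cdot2^J$.
   - (ii) Choose $j$ uniformly from $\{1,\dots,J\}$ and put $r=2^j$. Every cell $Q$ of side $r$ has a counter $c(Q)$, initially 1.
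   - (iii) Set $x:=x_0$ and $x^-:=x_0-(r,0)$, and evaluate $f(x_0)$.
1. (One round). Let $Q$ be the cell containing $x$, and let $c=c(Q)$. Record the pair $(x,x^-)$ with *charge* $c$. Take the $\min\{c,|R(Q)|\}$ points of $R(Q)$ nearest to the line through $x^-$ and $x$, and evaluate $f$ at those that belong to $\mathbb X$. Set $c(Q):=2c$.
2. If one of these points precedes $x$, set $x^-:=x$, replace $x$ by the least of them, and go to Step 4.
3. If $c\ge|R(Q)|$, evaluate $f$ on $\mathbb X\cap Q^+$ and return the least point of this set.
4. If the sum of all charges is less than $B$, go to Step 1.
5. Choose one recorded round with probability proportional to its charge. From each of its two points that belongs to $\mathbb X$, run Algorithm 1 for at most $s$ moves. Return a sink if one is reached. Otherwise report failure.

Steps 1 and 2 widen a window until it contains a better point. That point need not lie on the descent path from $x$, and the algorithm may later come back to the same cell. For this reason the counters are never reset. Step 5 deals with better points that lie in small components of $S$, about which Lemma 6 says nothing.

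**Lemma 8** *Any point returned by Algorithm 2 is a sink $x^*\preceq x_0$. Every round has charge less than $48r$, and the rounds with $x=x_0$ have total charge less than $48r$. The algorithm makes $O(m/\sqrt{\log m})$ evaluations. These statements hold whatever the rank of $x_0$ is.*

*Proof* The current point only decreases in the order $\prec$. In Step 3, all points of $\mathbb X\cap R(Q)$ come after $x$. The least point of $\mathbb X\cap Q^+$ is therefore not on the ring, and all its neighbors are in $Q^+$. So it is a sink. Step 5 returns only sinks reached from current or earlier points, or from the auxiliary point $x_0-(r,0)$; we use the latter as a starting point only if it belongs to $\mathbb X$ and precedes $x_0$, which costs one further evaluation.

The successive charges in one cell are $1,2,4,\dots$. The first one that is at least $|R(Q)|$ is less than $2|R(Q)|$, and that round examines the whole ring. It either ends the run or moves to the least point of $\mathbb X\cap R(Q)$. In the latter case, any further round in $Q$ ends the run in Step 3. This gives both bounds on the charges.

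The number of evaluations is at most $B+48r+9r^2+O(s)$. Since $s\le36\sqrt m$ and $J=\Theta(\log m)$, this is $O(m/\sqrt{\log m})$. □

The convention on the auxiliary point, which only restricts Step 5 for rounds with $x=x_0$, is in force from now on. Those rounds are not used in the probability estimate below.

**Theorem 9** *If $x_0$ has rank at most $m$, then Algorithm 2 returns a sink with probability at least $1/12$.*

*Proof* By Lemma 6, (3) holds with probability at least $1/2$. Fix such a $j$, and suppose that the run reaches Step 5. It suffices to show that this step succeeds with probability at least $1/6$.

Call a round *clean* if $x\ne x_0$ and both $x$ and $x^-$ are deep. In a round with $x\ne x_0$, the point $x$ lies on the ring of the cell of $x^-$. Hence, by (1), Lemma 7 applies to every clean round. In particular, clean rounds occur only in cells of $\mathcal Q_j$.

We claim that each cell $Q$ has at most one clean round with charge at least $u(Q)$. By Lemma 7(b), such a round evaluates every point of $S'\cap R(Q)$. By Lemma 7(a), one of them precedes $x$. From then on, no point of $S'\cap R(Q)$ precedes the current point. A later clean round in $Q$ would contradict Lemma 7(a). This proves the claim.

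Let $b(Q)$ be the total charge of the rounds in $Q$ that are not clean. The clean charges in $Q$ that are below $u(Q)$ are distinct powers of 2, so their sum is less than $2u(Q)$.

Suppose there is also a clean round with charge $c\ge u(Q)$. Since $u(Q)\ge4$, the preceding round in $Q$ exists, and its charge is $c/2$. If that round is clean, the claim gives $c<2u(Q)$. If it is not, then $c\le2b(Q)$. In all cases the total charge in $Q$ is at most $4u(Q)+3b(Q)$. For $Q\notin\mathcal Q_j$ it equals $b(Q)$.

Let $c_{\rm all}\ge B$ be the total charge. Let $c_{\rm sh}$ be the charge of the rounds in which $x\ne x_0$ and at least one of $x,x^-$ is shallow. By Lemma 8, $\sum_Qb(Q)\le48r+c_{\rm sh}$. Using (3), we obtain

$$c_{\rm all}\le960W_j+144r+3c_{\rm sh}\le\tfrac12B+3c_{\rm sh}.$$

Hence $c_{\rm sh}\ge c_{\rm all}/6$. Step 5 succeeds whenever it chooses a round counted in $c_{\rm sh}$. □

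*Proof of the upper bounds in Theorems 1 and 2* For Theorem 2(b), repeat Algorithm 2 independently until it succeeds. The expected number of trials is at most 12.

For Theorem 2(a), put

$$q=\lceil\sqrt M/(\log M)^{1/4}\rceil,\qquad m=\max\{2,\lceil M/q\rceil\}.$$

Evaluate $f$ at $q$ independent uniform points of $\mathbb X$, and let $x_0$ be the least of them. Its rank exceeds $m$ with probability at most $e^{-mq/M}\le1/e$. Now run Algorithm 2 once. The total cost is

$$q+O(m/\sqrt{\log m})=O(\sqrt M/(\log M)^{1/4}),$$

and the success probability is at least $(1-1/e)/12$. Repeating until success proves Theorem 2(a). A constant number of repetitions with $M=N^2$ gives the planar upper bound in Theorem 1.

For $n=3$ we use the method of Aldous. The least of $\lceil2N^{3/2}\rceil$ uniform points has rank at most $\lceil N^{3/2}\rceil$ with probability at least $1-e^{-2}$. Run Algorithm 1 from it for at most that many moves. □

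## 5 Lower bounds

Let $n\in\{2,3\}$. In this section $J\ge2$ is a new parameter, and $T=2^J$. Define

$$\begin{array}{llll}
n=2:&\beta=J^{-1/2},&a_j=\beta2^j,&w=\lceil\beta T\rceil,\\[2pt]
n=3:&\beta=1,&a_j=2^{j/2},&w=\lceil3\sqrt T\rceil.
\end{array}$$

We construct a random function whose minimization needs $\Omega(\beta T)$ evaluations.

### 5.1 A random path

For $0\le j<J$ and $0\le i\le T/2^j$, let the *coefficients* $\xi_{j,i}$ be independent and uniform on $[-1,1]^{n-1}$. Put

$$\varphi_{j,i}(t)=\max\{0,\,1-|t/2^j-i|\},\qquad h(t)=\sum_{j,i}a_j\,\xi_{j,i}\,\varphi_{j,i}(t)\quad(0\le t\le T).$$

For each $j$, the functions $\varphi_{j,i}$ sum to 1. Hence $\|h(t)\|_\infty\le\sum_ja_j\le w$.

Write $\Delta_t=h(t)-h(t-1)$ for $1\le t\le T$. If $n=3$, then $\|\Delta_t\|_\infty\le2\sum_j2^{-j/2}<7$. If $n=2$, then

$$\Delta_t=\beta\sum_{j=0}^{J-1}(\xi_{j,i_j+1}-\xi_{j,i_j}),\qquad i_j=\lfloor(t-1)/2^j\rfloor.\tag{4}$$

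The $J$ terms in (4) are independent and centered, and their total variance is $2/3$.

Let $y_t=\lfloor h(t)\rfloor$, rounded coordinatewise. We define a path $\gamma$ in the tube

$$U=\{0,\dots,T\}\times\{-w,\dots,w\}^{n-1},$$

whose first coordinate we call *time*. The path starts at $(0,y_0)$. For $t=1,\dots,T$, it steps from $(t-1,y_{t-1})$ to $(t,y_{t-1})$. It then moves to $(t,y_t)$, correcting the coordinates monotonically, one after another.

For $t\ge1$, the event $(t,y)\in\gamma$ depends only on $h(t-1)$ and $h(t)$, and it implies

$$\|h(t)-y\|_\infty\le\|\Delta_t\|_\infty+1.\tag{5}$$

### 5.2 The objective function

We fold the tube into a box, in the spirit of [3, 16]. Put $P=N-1$ and assume that

$$2w+w^{n-1}T/P^{n-1}\le P.\tag{6}$$

**Lemma 10** *Under (6), there is a map $\psi:U\to\mathbb X_N^n$ that sends neighbors to points at $\ell_\infty$-distance at most 1, and under which every point has at most 24 preimages.*

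*Proof* Let $z(u)$ be the distance from the integer $u$ to $2P\mathbb Z$. Define

$$\psi(t,y)=\big(z(t),\ w+y+\lfloor wt/P\rfloor\big)\qquad(n=2),$$

$$\psi(t,y_1,y_2)=\big(z(t),\ z(y_1+\lfloor wt/P\rfloor),\ w+y_2+\lfloor w^2t/P^2\rfloor\big)\qquad(n=3).$$

By (6), the image lies in $\mathbb X_N^n$ and $2w\le P$. The assertion about neighbors follows. Note that $z$ takes each value at most twice in a half-open interval of length $2P$.

For $n=2$, the last coordinate of the image confines $t$ to an interval of length $3P$. The first coordinate then leaves at most four values of $t$, and each determines $y$.

For $n=3$, the last coordinate confines $t$ to an interval of length $3P^2/w$. So $u=y_1+\lfloor wt/P\rfloor$ lies in an interval of length at most $5P$, and the second coordinate leaves at most six values of $u$. Each confines $t$ to an interval of length $3P$, where the first coordinate leaves at most four values. Finally, $t$ and $u$ determine $y_1$ and $y_2$. □

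Join the images of consecutive points of $\gamma$ by correcting the coordinates one after another. This gives a walk $p_0,\dots,p_e$ through neighboring points of $\mathbb X_N^n$. Define

$$f(p)=\begin{cases}-\max\{i:p_i=p\},&\text{if $p$ is on the walk},\\ \|p-p_0\|_1,&\text{otherwise}.\end{cases}\tag{7}$$

A point off the walk has a better neighbor in the direction of $p_0$. A point whose last index is $i<e$ has the better neighbor $p_{i+1}$. Thus $p_e$ is the only discrete local minimizer of $f$.

### 5.3 The probability of predicting the path

Let $\tau\in\{0,\dots,T\}$. The coefficient $\xi_{j,i}$ is *exposed at $\tau$* if $i2^j\le\tau+2^{j+1}$, and *hidden* otherwise. The set of exposed coefficients grows with $\tau$.

For a hidden coefficient, the integer $a=(i-1)2^j-\tau$ exceeds $2^j$, and $\varphi_{j,i}$ vanishes outside $(\tau+a,\tau+3a)$. Consequently,

$$\text{this coefficient can affect the event }(\tau+k,y)\in\gamma\text{ only if }a<k\le3a.\tag{8}$$

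In particular, the exposed coefficients determine $\gamma$ up to time $\tau$.

A *block of level $j$*, where $0\le j\le J$, is a set $I=\{i2^j+1,\dots,(i+1)2^j\}\subset\{1,\dots,T\}$. It is *near $\tau$* if it meets $\{\tau+1,\dots,\tau+2^j\}$.

For $n=2$, let $V(I)$ be the sum of the terms of (4) with levels at least $j$. This sum is the same for all $t\in I$. Call $I$ *steep* if $|V(I)|>4$. For $n=3$, no block is steep.

If $I$ is near $\tau$, then $V(I)$ involves only exposed coefficients. Indeed, take $t\in I$ with $t\le\tau+2^j$. For every level $l\ge j$, we have $(i_l+1)2^l<t+2^l\le\tau+2^{l+1}$.

**Lemma 11** *Fix $\tau$ and values of the exposed coefficients for which no block near $\tau$ is steep. Let the hidden coefficients be independent and uniform. With $\kappa=1536$, every $(t,y)\in U$ with $k=t-\tau\ge1$ satisfies*

$$\Pr\big((t,y)\in\gamma\big)\le\frac{\kappa}{\beta k}.$$

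*Proof* The bound is trivial for $k\le2$. Otherwise choose $j$ with $3\cdot2^j\le k<6\cdot2^j$, and let $i$ be an integer nearest to $t/2^j$. Then $\xi_{j,i}$ is hidden and $\varphi_{j,i}(t)\ge1/2$. Given all other coefficients, $h(t)$ is uniform on an $(n-1)$-dimensional cube of side at least $a_j$.

If $n=3$, then (5) requires $\|h(t)-y\|_\infty\le8$. This has probability at most $16^2/2^j\le\kappa/k$.

Let $n=2$, and let $Z$ be the sum (4) with $\xi_{j,i}$ omitted. Then $|\Delta_t|\le|Z|+1$, and $Z$ does not depend on $\xi_{j,i}$. By (5), the probability in question is at most

$$\frac{2(\mathbb E|Z|+2)}{\beta2^j}\le\frac{12(\mathbb E|Z|+2)}{\beta k}.\tag{9}$$

Let $j'$ be the least integer with $2^{j'}\ge k$, and let $I$ be the block of level $j'$ containing $t$. This block is near $\tau$, so the levels $l\ge j'$ contribute at most 4 in absolute value to $Z$.

If $3\cdot2^l<k$, then $i_l2^l\ge t-2^l>\tau+2^{l+1}$, so both coefficients of level $l$ in (4) are hidden. At most two levels remain, namely those with $k/3\le2^l<k$. Their exposed coefficients contribute at most $4\beta\le4$. The hidden part of $Z$ is centered and has variance at most $2/3$. Hence $\mathbb E|Z|\le9$, and (9) is at most $132/(\beta k)$. □

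### 5.4 Counting the evaluations

**Theorem 12** *There is an absolute constant $c_0>0$ with the following property. Assume (6). Suppose that a deterministic algorithm is given $p_0$, makes at most $q$ evaluations of the random function (7), and returns $p_e$ with probability at least $1/2$. Then $q+1\ge c_0\beta T$.*

*Proof* Make the algorithm evaluate its output. We simulate it using *probes*. A probe is a point of $U$, and it *hits* if it lies on $\gamma$. To evaluate $f(p)$, we probe, in a fixed order, all $v\in U$ with $\|\psi(v)-p\|_\infty\le1$. By Lemma 10, the total number of probes is at most

$$\nu=24\cdot3^n(q+1).$$

We add arbitrary fixed probes to make the number exactly $\nu$.

*The pointer.* The simulation maintains a pointer $\tau$, initially 0, and knows the coefficients exposed at $\tau$. Put $\varepsilon=1/(80\kappa)$. A block $I$ is *crowded* if more than $\varepsilon\beta|I|$ of the probes made so far have their time in $I$. The pointer moves in two ways.

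- *Jump.* When a probe with time $t>\tau$ hits, set $\tau:=t$.
- *Skip.* At the start and after each probe, repeat the following while possible. Take the first block $I$, in a fixed order, that is near $\tau$ and is steep or crowded, and set $\tau:=\max I$.

Each skip increases $\tau$, and it is decided by the exposed coefficients and the earlier probes.

Every point of the walk $p_0,\dots,p_e$ is within $\ell_\infty$-distance 1 of the image of the point of $\gamma$ that the walk is currently approaching or has just reached. So after the probes for $p$, all visits of the walk to $p$ belong to the part of $\gamma$ with time at most $\tau$. The simulation can therefore compute $f(p)$. It also knows $p_0$ from the start.

If the algorithm returns $p_e$, then the last point of $\gamma$ is probed, and the pointer ends at $T$. Its final value $\tau_{\rm end}$ thus satisfies

$$\mathbb E\,\tau_{\rm end}\ge T/2.\tag{10}$$

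*The conditional distribution.* Consider the moment just before a given probe, when the pointer has a value $\tau<T$. Call an earlier probe *pending* if its time exceeds $\tau$. No pending probe has hit.

Take any other outcome with the same coefficients exposed at $\tau$, and compare the two runs up to this moment. While they agree, they make the same skips and get the same answers to probes with time at most $\tau$. So there are two possibilities. If all pending probes miss in the second outcome, the runs are identical. Otherwise the second pointer passes $\tau$.

It follows that $\tau$ and the exposed coefficients determine the history and the next probe. Given these data, the hidden coefficients have their product distribution conditioned on the event $F$ that no pending probe hits.

*The expected length of a jump.* We work first with the unconditioned product distribution of the hidden coefficients. For $0\le i\le J$, let $E_i$ be the event that some pending probe with time $t$ satisfying $2^{i-1}<t-\tau\le2^i$ hits.

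These times lie in at most two blocks of level $i$ that are near $\tau$. No block near $\tau$ is crowded or steep. Lemma 11 therefore gives

$$\Pr(E_i)\le2\varepsilon\beta2^i\cdot\frac{\kappa}{\beta2^{i-1}}=\frac1{20}.$$

Let $\mathcal C_i$ be the set of hidden coefficients for which the interval $(a,3a]$ in (8) meets $(2^{i-1},2^i]$. It determines the answer to every probe in this range of times. Moreover, $\mathcal C_i$ and $\mathcal C_{i'}$ are disjoint if $|i-i'|\ge3$.

Suppose the next probe has time $\tau+k$ with $k\ge1$. By Lemmas 5 and 11, its probability of hitting, given $F$, is at most $2\kappa/(\beta k)$. The expected length of the resulting jump is thus at most $2\kappa/\beta$. Other probes cause no jump. So all jumps together have expected length at most $2\kappa\nu/\beta$.

*The total length of the skips.* A skip caused by a block $I$ passes over times in $I\cup(I-|I|)$. This set grows when $I$ is replaced by a block containing it, and different skips pass over disjoint sets of times. Hence the total length of the skips is at most twice the size of the union of all blocks that are steep or are crowded at the end.

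The maximal crowded blocks are disjoint, so their total size is at most $\nu/(\varepsilon\beta)$.

For a fixed $t$, the numbers $V(I)$ with $t\in I$ are partial sums of (4), taken from the top level down. By Kolmogorov's maximal inequality, $t$ lies in a steep block with probability at most $(2/3)/16=1/24$.

Combining these estimates with (10), we obtain

$$\frac T2\le\frac{2\kappa\nu}{\beta}+\frac{2\nu}{\varepsilon\beta}+\frac T{12}.$$

Therefore $\nu=\Omega(\beta T)$, and the theorem follows. □

*Proof of the lower bounds in Theorems 1 and 2* Suppose a randomized algorithm succeeds with probability at least $1/2$ on the random function (7). Fixing its random choices suitably gives a deterministic algorithm that does the same. So Theorem 12 also applies to randomized algorithms.

For Theorem 1, let $T$ be the largest power of 2 with $w^{n-1}T\le P^n/2$.

- If $n=2$, then $T=\Theta(N(\log N)^{1/4})$, and both $w$ and $\beta T$ are $\Theta(N/(\log N)^{1/4})$.
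- If $n=3$, then $\beta T=T=\Theta(N^{3/2})$ and $w=\Theta(N^{3/4})$.

In both cases $w=o(N)$, so (6) holds for large $N$. Theorem 12 gives the stated bounds. The functions (7) are integer-valued and have one discrete local minimizer.

For Theorem 2(b), let $n=2$ and let $m$ be large. Let $T$ be the largest power of 2 with $36T\le m$, and take any $N$ satisfying (6). The path $\gamma$ has at most $\sum_t(2+|\Delta_t|)$ steps, and $\mathbb E|\Delta_t|<1$. Each of its steps gives at most two steps of the walk. Hence $\mathbb E\,e\le6T$, and $e+1\le m$ with probability at least $5/6$.

Only points of the walk satisfy $f(p)\le f(p_0)$. Thus $x_0=p_0$ satisfies the hypothesis of Theorem 2(b) with probability at least $5/6$. An algorithm with success probability $2/3$ under that hypothesis succeeds on (7) with probability at least $5/9$. By Theorem 12, it needs $\Omega(T/\sqrt J)=\Omega(m/\sqrt{\log m})$ evaluations. □

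## 6 Concluding remarks

Together with the known results for $n=1$ and $n\ge4$, Theorem 1 gives the order of the randomized evaluation complexity of discrete local minimization on $\mathbb X_N^n$ in every fixed dimension. Sampling followed by descent is optimal for $n\ge3$. For $n=2$ it is not, and randomized algorithms beat deterministic ones by a factor of order $(\log N)^{1/4}$.

The algorithm of Theorem 2(b) returns a local minimizer that is no worse than its starting point, and it uses the values of $f$ only in comparisons. It can therefore serve as the local phase of a discrete global descent method in two variables. Its advantage is asymptotic. The constants have not been optimized, no numerical experiments were made, and we do not claim a speed-up at practical grid sizes.
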